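# A Short Proof of Asymptotic Normality for Structural Accelerated Failure Time Models with Many Weak Instrument Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of asymptotic normality for the generalized empirical likelihood estimator that Bu et al. (2026) proposed for right-censored outcomes with many weak and possibly invalid instruments. The estimator is an exact stationary point of a quadratic criterion with nonrandom weights, once a normalized sample mean is shifted by a vector of length $o_p(1)$. This one shift absorbs nuisance estimation, covariance estimation and the nonlinearity of the tilting function. The limit law then follows from an elementary lemma on quadratic forms, without any result from the many weak moment literature. The original statement needs a repair. Its $L_2$ rate condition does not control a Stieltjes integral of two nuisance errors, and we give an example in which the conclusion fails. We prove the theorem under the bound on this integral that the original proof takes for granted.

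## 1 Introduction

Mendelian randomization studies of time to disease onset face three obstacles together. Outcomes are censored, genetic instruments are weak, and some instruments affect the outcome directly. Bu et al. (2026) address all three in a structural accelerated failure time (AFT) model. They build moments from interactions of independent instruments, adjust them by augmented inverse probability censoring weighting (AIPCW), and combine them by generalized empirical likelihood (GEL). Their main result, Theorem 3, states that the estimator is asymptotically normal, with an additional variance term due to the many weak moments.

The proof is demanding because the criterion involves an implicitly defined multiplier, a sample covariance matrix of growing dimension, and estimated nuisance functions. Earlier work falls into three groups. Newey and Windmeijer (2009) treat continuous updating and GEL without nuisance functions. Ye et al. (2024), Zhang et al. (2025) and Wang et al. (2025) allow estimated nuisances in continuous updating. Bu et al. (2025, 2026) study GEL under censoring.

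The established method expands the gradient and Hessian of the sample criterion. In Bu et al. (2026) this takes seven lemmas, a formula for the derivative of the multiplier, and termwise comparisons of estimated and oracle gradients and Hessians. The argument also imports a matrix concentration inequality, a uniform convergence lemma from Ye et al. (2024), and the limits of the oracle gradient and Hessian from Newey and Windmeijer (2009).

We instead move all approximation error into the data vector. This has three consequences.

1. **The GEL analysis reduces to one identity.** The saddle point equations say exactly that a quadratic criterion with population weights is stationary. We need no oracle GEL problem, no Hessian of the profiled GEL criterion and no expansion of an inverse sample matrix.
2. **One lemma replaces the imported limit theorems.** A variance bound and a Gaussian comparison for quadratic forms give consistency, curvature and the limit law.
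3. **The nuisance error has an exact formula.** The formula isolates one term that the original conditions do not control. We bound this term by an explicit condition and show that the theorem is false without it.

Several ingredients are borrowed. The localization argument follows Newey and Smith (2004). They also rewrite the GEL equations with a reweighted Jacobian and covariance matrix, which is the closest precursor of our identity. The formula for the mean of the quadratic criterion is used by Newey and Windmeijer (2009). The independence of the moment and the residualized Jacobian is the idea behind Kleibergen (2005). The Gaussian comparison is the method of Lindeberg (1922), applied to related statistics by Pouzo (2015) and Navjeevan (2023). The martingale form of AIPCW goes back to Robins and Rotnitzky (1992), and Ying (2023) explains why continuous time calls for a condition on a cross integral.

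Sections 2 and 3 describe the model and the estimator. Section 4 states the results and Section 5 discusses them. All proofs are in the Supplementary Material below.

## 2 Structural AFT model and moment function construction

Let $T$ and $C$ be the logarithms of the failure and censoring times, $D$ the exposure, and $\mathbf Z=(Z_1,\dots,Z_p)^\top$ the candidate instruments. Put $X=(\mathbf Z,D)$, $Y=\min(T,C)$ and $\delta=I(T\le C)$. We observe $n$ independent copies of $\mathbf O=(Y,\delta,X)$, whose law may depend on $n$. The model is
$$
T=\beta_0D+\sum_{l=1}^p\phi_lZ_l+\varepsilon,\qquad \mathbb E(\varepsilon\mid\mathbf Z)=0, \tag{1}
$$
where $\beta_0$ is a fixed interior point of a compact set $\mathcal B\subset\mathbb R$.

**Assumption 1** (Independent instruments). $Z_1,\dots,Z_p$ are mutually independent.

**Assumption 2** (Non-informative censoring). $T\perp C\mid X$.

**Assumption 3** (Positivity and continuity). Given $X$, the law of $T$ is continuous. Up to its right endpoint, $G_0(u)=P(C>u\mid X)$ is continuous and at least a constant $c>0$.

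We suppress the argument $X$ in functions of time. Fix an order $q$ and take $m$ distinct nonrandom sets $\Xi_1,\dots,\Xi_m\subset\{1,\dots,p\}$ with sizes between $2$ and $q$. Both $p$ and $m$ may grow with $n$. Let $V_k$ list all products of fewer than $k$ distinct instruments, including the constant $1$. The uncensored moment $g(\beta,\Lambda)$, due to Zhang et al. (2025), has coordinates
$$
g_j=\mathcal I_j\,\epsilon_{|\Xi_j|},\qquad 
\mathcal I_j=\prod_{l\in\Xi_j}(Z_l-\zeta_l),\qquad 
\epsilon_k=T-V_k^\top\vartheta_k-\beta(D-V_k^\top\omega_k).
$$
Here $\Lambda$ collects $\zeta$, $\vartheta_k$ and $\omega_k$. Their true values are $\mathbb E\mathbf Z$ and the coefficients of the linear projections of $T$ and $D$ on $V_k$.

With $\eta=(G,\xi,\Lambda)$, the AIPCW moment is
$$
\psi(\beta,\eta)=\frac{\delta}{G(Y)}\{g(\beta,\Lambda)-\xi(\beta;Y)\}+\xi(\beta;-\infty)+\int_{-\infty}^Y\frac{d\xi(\beta;u)}{G(u)}. \tag{2}
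$$
The true value of $\xi$ is $\xi_0(\beta;u)=\mathbb E\{g(\beta,\Lambda_0)\mid T\ge u,X\}$.

## 3 Estimation procedure

The nuisances are cross-fitted on two folds (Chernozhukov et al., 2018), so the $\hat\eta$ used for an observation is computed from the other fold. The estimator $\hat G$ takes values in $[c,1]$. The estimator $\hat\xi$ is affine in $\beta$, and is right-continuous and of bounded variation on $(-\infty,Y]$. Thus $\psi$ is affine in $\beta$, and we denote its slope by $\psi'$.

For a function $\rho$ on an open interval containing zero, the GEL estimator is
$$
\hat\beta\in\operatorname*{argmin}_{\beta\in\mathcal B}\hat Q(\beta),\qquad 
\hat Q(\beta)=\sup_\lambda\frac1n\sum_{i=1}^n\rho\{\lambda^\top\psi(\beta,\hat\eta;\mathbf O_i)\}.
$$
The supremum runs over all $\lambda$ for which the sum is defined.

## 4 Asymptotic properties

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|f\|_s=(\mathbb E\|f\|^s)^{1/s}$. In expectations involving $\hat\eta$, the training fold is held fixed. Abbreviate $\psi_0=\psi(\beta_0,\eta_0)$ and $\psi_0'=\psi'(\eta_0)$, and define
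$$
\psi^*=\mathbb E\psi_0',\qquad \Omega_0=\mathbb E\psi_0\psi_0^\top,\qquad \Gamma=\mathbb E\psi_0'\psi_0^\top,\qquad U=\psi_0'-\psi^*-\Gamma\Omega_0^{-1}\psi_0 .
$$
For a sequence $\mu_n$ measuring identification strength, set
$$
H=\mu_n^{-2}\,n\psi^{*\top}\Omega_0^{-1}\psi^*,\qquad V=\mu_n^{-2}\,\mathbb E(U^\top\Omega_0^{-1}U).
$$
Conditions 1–5 are numbered as in Bu et al. (2026).

**Condition 1** (Many weak moments). $m^3/n\to0$, $\mu_n\to\infty$, $m/\mu_n^2$ is bounded, and $H$ is bounded away from zero and infinity.

**Condition 2** (Nuisance rates). Let $\Delta$ denote an estimate minus its true value. For each fold and each $\beta\in\mathcal B$,
$$
r:=\|\Delta G(Y)\|_2+m^{-1/2}\|\Delta\xi(\beta;Y)\|_2+\max_l|\Delta\zeta_l|+\max_k\|\Delta\epsilon_k\|_2=o_p\{(nm)^{-1/4}\}.
$$

**Condition 3** (Moments). (i) $\mathbb ET^8$, $\mathbb ED^8$ and $\max_l|Z_l|$ are bounded. (ii) $\mathbb E\|\psi_0\|^4+\mathbb E\|\psi_0'\|^4=o(n/m)$. (iii) For some $\iota>2$, $\{n\,\mathbb E\sup_{\beta\in\mathcal B}\|\psi(\beta,\eta_0)\|^\iota\}^{1/\iota}\,m/\sqrt n\to0$.

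**Condition 4** (Eigenvalues). The eigenvalues of $\mathbb E\psi(\beta,\eta_0)\psi(\beta,\eta_0)^\top$ are bounded away from zero and infinity uniformly on $\mathcal B$, and $\|\mathbb E\psi_0'\psi_0'^\top\|$ is bounded.

**Condition 5** (Tilting function). $\rho$ is concave and of class $C^3$, with $\rho(0)=0$ and $\rho'(0)=\rho''(0)=-1$.

The last condition concerns the cross integral
$$
K=\int_{-\infty}^Y\{1/\hat G(u)-1/G_0(u)\}\,d\Delta\xi(\beta;u).
$$

**Condition 6** (Cross integral). For each fold and each $\beta\in\mathcal B$, $\|\mathbb EK\|=o_p(n^{-1/2})$ and $\|K\|_2=o_p(m^{-1/2})$.

The original proof treats $\psi$ as Lipschitz in $\eta$, with a quadratic Taylor remainder. Condition 6 retains these two properties for the single term $K$. Its first bound is the analogue of Assumption 5 in Ying (2023).

Condition 6 is automatic if Condition 2 is read in norms that control Stieltjes integrals. Suppose the values at $Y$ in Condition 2 are replaced by the supremum norm of $\Delta G$ and the variation norm of $\Delta\xi$ over time. Then $\|K\|$ is at most a constant times the product of these norms. Hence $\|\mathbb EK\|=O(\sqrt m\,r^2)=o_p(n^{-1/2})$ and $\|K\|_2=O(\sqrt m\,r)=o_p(m^{-1/2})$. Under that reading, the next theorem needs only Conditions 1–5.

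**Theorem 1.** *Under model (1), Assumptions 1–3 and Conditions 1–6, $\hat\beta$ is consistent and*
$$
\frac{\mu_n(\hat\beta-\beta_0)}{\sqrt{H^{-1}(H+V)H^{-1}}}\xrightarrow{d}N(0,1).
$$

Bu et al. (2026) define the norms in Condition 2 as $L_2$ norms and allow any nuisance estimators that attain the rate. Under this literal reading, their statement is false.

**Proposition 1.** *There are a model and nuisance estimators satisfying every hypothesis of Theorem 1 except the first bound in Condition 6, for which the standardized estimator tends to infinity in probability. In this example the errors in $G$ and $\xi$ are $O(n^{-1/3})$ in supremum norm.*

**Remark 1** (Other differences from the original statement).

- The printed definition of $H$ omits the factor $\mu_n^{-2}$. The original proof uses the normalization given here.
- We have made explicit the conventions of the original proof. These are an interior $\beta_0$, a nonrandom set of moments, bounded interactions (here, fixed $q$), continuity in Assumption 3, lower bounds on $G_0$ and $\hat G$ over the range of $T$, and the rate for $\hat\Lambda$. That rate is a real restriction, because regressing the censored outcome $Y$ on $V_k$ need not estimate $\vartheta_k$ consistently.
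- Two hypotheses are weaker. Condition 2 requires the rate for $\hat\xi$ only on average over its coordinates. Condition 3(iii) has $m$ in place of $m+\mu_n$, so it also admits the strong moment case $\mu_n=\sqrt n$.

## 5 Discussion

The proof explains the two variance components. In the Gaussian problem, the moment is independent of the residualized Jacobian. Given that Jacobian, the score is exactly normal, and its variance is the squared length of the Jacobian in the metric $\Omega_0^{-1}$. The mean of the Jacobian contributes $\mu_n^2H$ and its noise contributes $\mu_n^2V$.

Censoring and the interaction structure enter only through Lemma S1. The rest of the argument applies to any moment that is affine in a scalar parameter and satisfies the conclusions of that lemma. We do not verify Conditions 2 and 6 for particular estimators, and we do not claim that the second bound in Condition 6 is necessary. Like the original proof, ours does not account for data-driven screening of interactions.

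---

# Supplementary Material

## S1 Proof of Theorem 1

The symbol $\lesssim$ hides constants that do not depend on $n$. Stack the moment and its slope as
$$
w_i=\begin{pmatrix}\psi(\beta_0,\eta_0;\mathbf O_i)\\ \psi'(\eta_0;\mathbf O_i)\end{pmatrix},\qquad W=\frac1{\sqrt n}\sum_i w_i,\qquad \Sigma=\mathbb Ew_1w_1^\top .
$$
Let $\hat w_i=w_i+e_i$ be the same vector evaluated at $\hat\eta$. Put $\hat W=n^{-1/2}\sum_i\hat w_i$ and $\hat\Sigma=n^{-1}\sum_i\hat w_i\hat w_i^\top$.

We quote two classical inequalities. They serve only to allow unbounded $T$ in Lemma S1.

- **Hardy's inequality** (Hardy et al., 1952, Theorem 327). The map $f\mapsto v^{-1}\int_0^vf$ has norm at most $8/7$ on $L_8(0,1)$.
- **Bonami's inequality** (Bonami, 1970). A polynomial $f$ of degree at most $q$ in independent uniform signs satisfies $\|f\|_8\le7^{q/2}\|f\|_2$.

**Lemma S1.** *Under the hypotheses of Theorem 1, $\mathbb E\psi_0=0$ and*
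$$
\|\hat W-W\|=o_p(1),\qquad \Big\|\frac1n\sum_ie_ie_i^\top\Big\|=o_p(1/m),\qquad \max_i\|e_i\|=o_p(\sqrt{n/m}). \tag{S1}
$$

*Proof.* Since $\psi$ is affine in $\beta$, each block of $e_i$ is a fixed linear combination of the values of $\Delta\psi$ at two points of $\mathcal B$. It suffices to prove the three bounds for $\Delta\psi$ at a fixed $\beta$, on one fold, conditionally on the other. We may assume $r\le1$. Conditions 1 and 2 give $r=o_p(1/m)$ and $\sqrt m\,r^2=o_p(n^{-1/2})$. Below, $g$, $\mathcal I$ and $\epsilon_k$ take their true values.

*Compensated integrals.* Let $S(u)=P(T>u\mid X)$, $\mathcal H_T=-\log S$ and $\mathcal H_C=-\log G_0$. For a function $h$ of time and $X$, define
$$
M_T[h]=\delta h(Y)-\int_{-\infty}^Yh\,d\mathcal H_T,\qquad M_C[h]=(1-\delta)h(Y)-\int_{-\infty}^Yh\,d\mathcal H_C .
$$
For $s\ge2$ and $\|\delta h(Y)\|_s<\infty$,
$$
\mathbb EM_T[h]=0,\qquad \|M_T[h]\|_s\le(1+s)\|\delta h(Y)\|_s . \tag{S2}
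$$
Indeed, by Fubini's theorem both terms of $M_T[h]$ have conditional mean $\int hSG_0\,d\mathcal H_T$ given $X$. Applying this identity with $B(y)=\int_{-\infty}^y\|h\|\,d\mathcal H_T$ gives
$$
\mathbb EB(Y)^s=s\,\mathbb E\{\delta B(Y)^{s-1}\|h(Y)\|\}\le s\|B(Y)\|_s^{s-1}\|\delta h(Y)\|_s .
$$
This proves (S2) for bounded $B$, and truncating $h$ gives the general case. The same argument applies to $M_C$, with $1-\delta$ in place of $\delta$.

*An exact formula.* Let $R=1/G$ and $L(u)=\mathbb E(T-u\mid T\ge u,X)$. The moment $g$ equals $\mathcal IT$ plus a function of $X$. Therefore $g-\xi_0(T)=-\mathcal IL(T)$ and $d\xi_0=\mathcal IL\,d\mathcal H_T$. Also $dR_0=R_0\,d\mathcal H_C$. For any bounded $R$ and any $\xi$ as in Section 3, substitution and integration by parts give, respectively,
$$
\delta R(Y)\{g-\xi_0(Y)\}+\int_{-\infty}^YR\,d\xi_0=-\mathcal IM_T[LR],
$$
$$
\xi(-\infty)-\delta R_0(Y)\xi(Y)+\int_{-\infty}^YR_0\,d\xi=M_C[R_0\xi].
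$$
Using these identities in (2), we obtain
$$
\psi(\beta,\eta_0)=\mathbb E(g\mid X)-\mathcal IM_T[LR_0], \tag{S3}
$$
$$
\Delta\psi=-\mathcal IM_T[L\Delta R]+M_C[R_0\Delta\xi]+\delta R_0(Y)\Delta g+\delta\Delta R(Y)\{\Delta g-\Delta\xi(Y)\}+K. \tag{S4}
$$

The factors in these formulas satisfy
$$
\|L(T)\|_8\lesssim1,\qquad \|a^\top\mathcal I\|_8\lesssim\|a\|\quad(a\in\mathbb R^m),\qquad \|\Delta R(Y)\|_s\lesssim r^{2/s}\quad(s\ge2). \tag{S5}
$$
The first bound is Hardy's inequality: given $X$, the variable $v=S(T)$ is uniform and $T+L(T)=v^{-1}\int_0^vS^{-1}$. For the second, $(a^\top\mathcal I)^8$ is convex in each of the independent, centered variables $Z_l-\zeta_l$, which lie in a fixed interval $[-b,b]$. Replacing them in turn by $b$ times a uniform sign can only increase its mean, and then Bonami's inequality applies. The third bound holds because $|\Delta R|\lesssim|\Delta G|\le1$.

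*Means.* Let $k=|\Xi_j|$. By independence, $\mathcal I_j$ is orthogonal to $V_k$. Hence (1) and (S3) give $\mathbb E\psi(\beta,\eta_0)=(\beta_0-\beta)\mathbb E(\mathcal ID)$, which vanishes at $\beta_0$. Next,
$$
\Delta g_j=\epsilon_k\Delta\mathcal I_j+\mathcal I_j\Delta\epsilon_k+\Delta\mathcal I_j\Delta\epsilon_k .
$$
Both $\Delta\mathcal I_j$ and $\Delta\epsilon_k$ lie in the span of $V_k$, so the first two terms have mean zero. Since $|\Delta\mathcal I_j|\lesssim r$, we get $\|\Delta g\|_2\lesssim\sqrt m\,r$ and $\|\mathbb E\Delta g\|\lesssim\sqrt m\,r^2$.

In (S4), the first two terms have mean zero and the third has mean $\mathbb E\Delta g$. Applying the Cauchy–Schwarz inequality to the fourth gives
$$
\|\mathbb E\Delta\psi\|\lesssim\sqrt m\,r^2+\|\mathbb EK\|=o_p(n^{-1/2}).
$$

*Fluctuations.* Write $\Delta\psi=N+N'$, where $N$ is the first term of (S4). By (S2),
$$
\|N'\|_2\lesssim\sqrt m\,r+\|K\|_2=o_p(m^{-1/2}).
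$$
Thus $\sum_i\|N_i'\|^2=o_p(n/m)$, which gives the last two bounds of (S1) for $N'$.

For a unit vector $a$, (S2), (S5) and Hölder's inequality give
$$
\|a^\top N\|_2\lesssim\|a^\top\mathcal I\|_8\|L(T)\|_8\|\Delta R(Y)\|_4\lesssim r^{1/2},\qquad 
\|N\|_4\lesssim\sqrt m\,\|L(T)\|_8\|\Delta R(Y)\|_8\lesssim\sqrt m\,r^{1/4}.
$$
So $\|\mathbb ENN^\top\|=o_p(1/m)$ and $\mathbb E\|N\|^4=o_p(m)=o_p(n/m^2)$. The matrix $n^{-1}\sum_i(N_iN_i^\top-\mathbb ENN^\top)$ has mean squared Frobenius norm at most $\mathbb E\|N\|^4/n=o_p(m^{-2})$. Also $\sum_i\|N_i\|^4=o_p(n^2/m^2)$. This gives the last two bounds of (S1) for $N$.

Finally, $\mathbb E\|N\|^2\le m\|\mathbb ENN^\top\|=o_p(1)$. The first bound of (S1) therefore follows from
$$
\mathbb E\Big\|n^{-1/2}\sum_i\Delta\psi_i\Big\|^2\le n\|\mathbb E\Delta\psi\|^2+\mathbb E\|\Delta\psi\|^2=o_p(1).\qquad\square
$$

Since $\mathbb E\psi_0=0$, Conditions 1 and 4 imply
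$$
\|\Sigma\|\lesssim1,\qquad \|\mathbb EW\|^2=n\|\psi^*\|^2\asymp\mu_n^2,\qquad \mathbb E\|W\|^2\lesssim\mu_n^2+m\lesssim\mu_n^2 .
$$
Let $W^*$ be a Gaussian vector with the same mean and covariance as $W$.

**Lemma S2.** *Let $A$ be nonrandom and symmetric, with $\|A\|\lesssim1$. Under the hypotheses of Theorem 1:*

*(i) $W^\top AW$ and $W^{*\top}AW^*$ have variance $O(\mu_n^2)$.*

*(ii) The difference between the characteristic functions of $W^\top AW/\mu_n$ and $W^{*\top}AW^*/\mu_n$ tends to zero pointwise.*

*Proof.* Write $W=\mathbb EW+\sum_iz_i$ with $z_i=(w_i-\mathbb Ew_i)/\sqrt n$. Likewise write $W^*=\mathbb EW+\sum_iz_i^*$, where the $z_i^*$ are centered Gaussian vectors with the same covariance, independent of each other and of the data. Since $\mathbb E\|z_1^*\|^4\le3(\mathbb E\|z_1\|^2)^2$, Condition 3(ii) gives
$$
\gamma_n:=n(\mathbb E\|z_1\|^4+\mathbb E\|z_1^*\|^4)\to0 .
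$$

(i) Up to an additive constant,
$$
W^\top AW=2(\mathbb EW)^\top A\sum_iz_i+\sum_{i\ne j}z_i^\top Az_j+\sum_iz_i^\top Az_i .
$$
The first term has variance $O(\mu_n^2)$. The second has variance $2n(n-1)\operatorname{tr}\{(A\operatorname{Cov}z_1)^2\}=O(m)$. The third has variance $O(\gamma_n)$. The same bounds hold for $W^*$.

(ii) Replace the $z_i$ by the $z_i^*$ one at a time. At a given replacement, let $z$ be either version of the summand. Let $x$ be the sum of $\mathbb EW$ and the other summands, so that $x$ is independent of $z$. Put
$$
y=x^\top Ax/\mu_n,\qquad \ell=2x^\top Az/\mu_n,\qquad \kappa=z^\top Az/\mu_n .
$$
For $f(y)=e^{\mathrm i\theta y}$ with $\theta$ fixed,
$$
f(y+\ell+\kappa)=f(y)+f'(y)(\ell+\kappa)+\tfrac12f''(y)\ell^2+O(|\ell|^3+|\ell\kappa|+\kappa^2).
$$
The explicit terms have the same expectation for both versions of $z$.

Conditioning on $x$ gives $\mathbb E\ell^2\lesssim1/n$. For fixed $a$, expanding the fourth moment of an independent sum gives $\mathbb E(a^\top x)^4\lesssim(\mu_n^4+1+\gamma_n)\|a\|^4$. Conditioning on $z$ therefore gives $\mathbb E\ell^4\lesssim\gamma_n/n$. Also $\mathbb E\kappa^2\lesssim\gamma_n/n$. By the Cauchy–Schwarz inequality, each replacement changes the expectation by $O(\sqrt{\gamma_n}/n)$. The total change is $O(\sqrt{\gamma_n})$. $\square$

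*Proof of Theorem 1.* Put $t=\beta-\beta_0\in\mathcal T=\mathcal B-\beta_0$ and $\hat t=\hat\beta-\beta_0$. Define
$$
J_t=(I_m,\ tI_m),\quad \dot J=(0,\ I_m),\quad \Omega_t=J_t\Sigma J_t^\top,\quad A_t=J_t^\top\Omega_t^{-1}J_t,\quad F(t)=\tfrac12W^\top A_tW .
$$
Then $\psi(\beta,\hat\eta;\mathbf O_i)=J_t\hat w_i$. The matrix $\Omega_t$ is a quadratic polynomial in $t$ with bounded coefficients, and its inverse is bounded on $\mathcal T$. Hence, uniformly in $n$, $A_t$ is bounded and Lipschitz on $\mathcal T$ and has three bounded derivatives near zero. For any $w\in\mathbb R^{2m}$, differentiation gives
$$
\tfrac12w^\top A_t'w=-\lambda^\top\dot J(w+\Sigma J_t^\top\lambda),\qquad\text{where }\lambda=-\Omega_t^{-1}J_tw. \tag{S6}
$$

We also have
$$
\max_i\|w_i\|=o_p(\sqrt n/m),\qquad \|\hat\Sigma-\Sigma\|=o_p(m^{-1/2}). \tag{S7}
$$
The first bound follows from Condition 3(iii) and Markov's inequality, since $\psi'$ is a difference quotient of $\psi$. For the second, $n^{-1}\sum_iw_iw_i^\top-\Sigma$ has mean squared Frobenius norm at most $\mathbb E\|w_1\|^4/n=o(1/m)$. The terms involving $e_i$ are handled by (S1) and the Cauchy–Schwarz inequality. Statements about the sample below hold with probability tending to one.

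**Step 1: Localization.** After rescaling the multiplier, $n\hat Q(\beta_0+t)=\sup_\lambda P(\lambda,t)$, where
$$
P(\lambda,t)=\sum_i\rho(v_i),\qquad v_i=n^{-1/2}\lambda^\top J_t\hat w_i .
$$
By (S1) and (S7), we can choose $b_n\to\infty$ so slowly that $\max_i|v_i|=o_p(1)$ uniformly over $\|\lambda\|\le b_n\sqrt m$ and $t\in\mathcal T$. Uniformly on this set, Taylor's formula gives
$$
P(\lambda,t)=-\lambda^\top J_t\hat W-\tfrac12\{1+o_p(1)\}\lambda^\top\Omega_t\lambda . \tag{S8}
$$

Suppose a possibly random $t$ satisfies $\|J_t\hat W\|=O_p(\sqrt m)$. Then $P(\cdot,t)$ is negative on the boundary of the ball and zero at its center. By concavity, its global maximum is attained inside the ball. By (S8) and (S1), the maximizer has norm $O_p(\sqrt m)$ and
$$
n\hat Q(\beta_0+t)=\tfrac12\{1+o_p(1)\}\hat W^\top A_t\hat W=F(t)+o_p(m). \tag{S9}
$$

This applies to $t=0$, because $\mathbb E\|J_0W\|^2=\operatorname{tr}\Omega_0\lesssim m$. It also applies to $t=\hat t$. Indeed, taking $\lambda$ of length $\sqrt m$ in the direction of $-J_{\hat t}\hat W$ in (S8) gives
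$$
\sqrt m\,\|J_{\hat t}\hat W\|-O_p(m)\le n\hat Q(\hat\beta)\le n\hat Q(\beta_0)=O_p(m).
$$

**Step 2: Consistency.** Separating the diagonal and off-diagonal terms of $F$ gives
$$
\bar F(t):=\mathbb EF(t)=\frac m2+\frac{n-1}2\,t^2\,\psi^{*\top}\Omega_t^{-1}\psi^* . \tag{S10}
$$
The function $F-\bar F$ is $O_p(\mu_n)$ at each point by Lemma S2(i), and its Lipschitz constant is $O_p(\mu_n^2)$. Finite nets of $\mathcal T$ therefore give $\sup_{\mathcal T}|F-\bar F|=o_p(\mu_n^2)$. By (S9), $F(\hat t)\le F(0)+o_p(m)$. Consequently
$$
\mu_n^2\hat t^{\,2}\lesssim\bar F(\hat t)-\bar F(0)=o_p(\mu_n^2),
$$
so $\hat t=o_p(1)$. In particular, $\hat t$ is interior to $\mathcal T$.

**Step 3: Exact reduction to the quadratic criterion.** Let $\hat\lambda$ maximize $P(\cdot,\hat t)$. Write $J=J_{\hat t}$ and evaluate $v_i$ at $(\hat\lambda,\hat t)$. There $\partial_\lambda^2P$ is negative definite, since $\max_i|v_i|=o_p(1)$. By the implicit function theorem and concavity, the maximizer is differentiable in $t$ near $\hat t$. Because $\hat t$ minimizes the resulting maximum, both partial derivatives of $P$ vanish at $(\hat\lambda,\hat t)$. That is,
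$$
J\pi=0,\qquad \hat\lambda^\top\dot J\pi=0,\qquad\text{where }\pi=-\frac1{\sqrt n}\sum_i\rho'(v_i)\hat w_i .
$$
Define the shifted data vector
$$
\tilde W=\pi-\Sigma J^\top\hat\lambda .
$$
The first equation says that $\hat\lambda=-\Omega_{\hat t}^{-1}J\tilde W$. By (S6), the second then says that
$$
\tilde W^\top A_{\hat t}'\,\tilde W=0. \tag{S11}
$$

To bound the shift, write $-\rho'(v_i)=1+v_i+\theta_i$, where $|\theta_i|\lesssim v_i^2$. Then
$$
\tilde W-W=(\hat W-W)+(\hat\Sigma-\Sigma)J^\top\hat\lambda+\frac1{\sqrt n}\sum_i\theta_i(w_i+e_i).
$$
The first two terms are $o_p(1)$ by (S1), (S7) and $\|\hat\lambda\|=O_p(\sqrt m)$. Since $\sum_iv_i^2=\hat\lambda^\top J\hat\Sigma J^\top\hat\lambda=O_p(m)$, both $\sum_i|\theta_i|$ and $\sum_i\theta_i^2$ are $O_p(m)$. The norm of the third term is therefore at most
$$
\frac{\max_i\|w_i\|}{\sqrt n}\sum_i|\theta_i|+\Big\|\frac1n\sum_ie_ie_i^\top\Big\|^{1/2}\Big(\sum_i\theta_i^2\Big)^{1/2}=o_p(1).
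$$
Thus $\|\tilde W-W\|=o_p(1)$. As $\|W\|=O_p(\mu_n)$, (S11) yields $F'(\hat t)=o_p(\mu_n)$.

**Step 4: The limit law.** By (S10) and Lemma S2(i),
$$
F''(0)=\bar F''(0)+O_p(\mu_n)=\mu_n^2\{H+o_p(1)\}.
$$
Near zero, $|F'''|\lesssim\|W\|^2=O_p(\mu_n^2)$. Since $\hat t=o_p(1)$,
$$
o_p(\mu_n)=F'(\hat t)=F'(0)+\mu_n^2\{H+o_p(1)\}\,\hat t . \tag{S12}
$$

Split $W^*$ into its blocks $x,y\in\mathbb R^m$ and put $\tilde y=y-\Gamma\Omega_0^{-1}x$. By (S6), the Gaussian counterpart of $F'(0)$ is $x^\top\Omega_0^{-1}\tilde y$. The jointly Gaussian vectors $x\sim N(0,\Omega_0)$ and $\tilde y$ are uncorrelated, hence independent. Given $\tilde y$, the counterpart is therefore exactly $N(0,\tilde y^\top\Omega_0^{-1}\tilde y)$.

The vector $\tilde y$ has mean $\sqrt n\,\psi^*$ and covariance $\mathbb EUU^\top$. Lemma S2(i) thus gives
$$
\tilde y^\top\Omega_0^{-1}\tilde y=\mu_n^2(H+V)+O_p(\mu_n).
$$
So the counterpart, divided by $\mu_n\sqrt{H+V}$, converges to $N(0,1)$. By Lemma S2(ii) with $A=A_0'/(2\sqrt{H+V})$, the same holds for $F'(0)$. Finally, (S12) gives
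$$
\frac{\mu_nH\,\hat t}{\sqrt{H+V}}=-\{1+o_p(1)\}\frac{F'(0)}{\mu_n\sqrt{H+V}}+o_p(1)\xrightarrow{d}N(0,1).\qquad\square
$$

## S2 Proof of Proposition 1

Take $p=q=2$, $m=1$, $\beta_0=0$ and $\mathcal B=[-1,1]$. Let $Z_1,Z_2,\nu$ be uniform signs, $T$ uniform on $[-1,1]$, and $C$ uniform on $[-1,3]$, all independent. Put $D=n^{-1/4}Z_1Z_2+\nu$.

Then $\Lambda_0=0$. On $[-1,1]$ we have $R_0(u)=4/(3-u)$, $L(u)=(1-u)/2$ and $d\mathcal H_T=du/(1-u)$. By (S3),
$$
\psi(\beta,\eta_0)=-Z_1Z_2\{\beta D+M_T[LR_0]\}.
$$
The variable $M_T[LR_0]$ is bounded, centered, nondegenerate and independent of $X$, and its law does not depend on $n$. Since $\psi^*=-n^{-1/4}$, Conditions 1, 3 and 4 hold with $\mu_n=n^{1/4}$. The original form of Condition 3(iii) also holds, with $\iota=8$. Take any $\rho$ satisfying Condition 5.

Let $a_n=n^{-1/3}$ and $\hat\Lambda=\Lambda_0$. Let the errors in $R$ and $\xi$ vanish below $-1$, and on $[-1,1]$ set
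$$
\Delta R(u)=\frac{a_n}4\sin\frac{u+1}{a_n},\qquad \Delta\xi(\beta;u)=a_n\Big(1-\cos\frac{u+1}{a_n}\Big).
$$
Because $R_0'\ge1/4$, the function $\hat G=1/(R_0+\Delta R)$ decreases from $1$ and stays above $1/3$ on $[-1,1]$. Both errors are uniformly $O(a_n)=o(n^{-1/4})$, so Condition 2 holds. However,
$$
K=\frac{a_n}4\int_{-1}^Y\sin^2\frac{u+1}{a_n}\,du=\frac{a_n(Y+1)}8+O(a_n^2).
$$
The second bound of Condition 6 holds and the first fails.

By (S4), $\Delta\psi$ is bounded, does not depend on $\beta$, and has mean $c_0a_n+O(a_n^2)$, where $c_0=\mathbb E(Y+1)/8>0$. The sample moment is therefore the affine function
$$
\beta\mapsto\{c_0+o_p(1)\}\,n^{-1/3}-\beta\{1+o_p(1)\}\,n^{-1/4}.
$$
By Condition 5, $\hat Q$ is nonnegative and vanishes exactly where the sample moment does. Hence $\hat\beta=\{c_0+o_p(1)\}n^{-1/12}$, and
$$
\mu_n(\hat\beta-\beta_0)=\{c_0+o_p(1)\}\,n^{1/6}.
$$
Since $H^{-1}(H+V)H^{-1}$ is bounded, the standardized estimator tends to infinity in probability. $\square$
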